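# A Short Proof of Score Smoothness and Primal Recovery in Maximum Entropy IRL for Average-Reward Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Alkır, Saldı, Anahtarcı and Karıksız (2026) on inverse reinforcement learning for average-reward mean-field games. The result says that the log-likelihood score has a Lipschitz gradient, that its stationary points solve the maximum causal entropy problem and its dual, and that gradient ascent drives the gradient to zero. Our proof never differentiates the Bellman equation. It writes the first-order remainder of the score exactly as a relative entropy and bounds this quantity once. The smoothness constant improves from $|\mathcal A|K^2(1+\kappa)/(1-\kappa)^3$ to $K^2/(1-\kappa)$, where $K$ bounds the features and $1-\kappa$ is the minorisation mass. The same two steps show that the recovered occupation measures converge even when the score has no stationary point. They also give duality and smoothness for the linear reward model.

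## 1. Introduction

In a mean-field game (MFG), each agent interacts with a large population only through its state distribution (Huang et al., 2006; Lasry and Lions, 2007). Inverse reinforcement learning (IRL) starts from an observed equilibrium whose reward is unknown. The maximum causal entropy principle (Ziebart et al., 2010) selects the most random policy that reproduces the observed statistics. Wu et al. (2023) apply it to average-reward Markov decision processes (MDPs), and Anahtarcı et al. (2025) to discounted MFGs with rewards in a reproducing kernel Hilbert space (RKHS).

Alkır et al. (2026) treat average-reward MFGs. By their main result we mean the three theorems of their Sections 4.3–4.4: primal recovery from stationary points of the score, Lipschitz smoothness, and the gradient-ascent bound. Their proof has four stages:

1. It takes the optimality of the softmax policy from Neu et al. (2017).
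2. It differentiates the Bellman fixed point using the implicit function theorem and a Neumann series.
3. It computes the gradient of the score from the differentiated equations, and recovers the primal solution by duality.
4. It proves successive Lipschitz estimates for the $Q$-function, the policy, a resolvent, and the derivatives of the $Q$-function and the value function. The ascent lemma then gives convergence.

The closest alternative argument we know is that of Ying et al. (2022, Section 3.1) for discounted constrained MDPs. They also start from a relative-entropy formula for the Lagrangian gap, but use it to bound a distance between policies. They then need a uniform lower bound on state frequencies, a Lipschitz estimate for values in terms of policies, a differentiability theorem for dual functions, and a perturbation theorem. We bound the distance between occupation measures and need none of these.

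Our ingredients have antecedents. Lemma 3 is an average-reward form of the soft sub-optimality lemma of Mei et al. (2020), combined with the duality between likelihood and causal entropy. For that duality, see Zeng et al. (2022, Theorem 1) in the discounted case and Schlaginhaufen and Kamgarpour (2026) for finite horizons. Lemma 4 adapts a discounted inequality, and its proof, from Moulin and Neu (2023, Lemma A.1). Chen and Huang (2025, Appendix D) give a related strong-convexity estimate. The symmetrisation in Theorem 5(ii) is the usual passage from strong convexity to dual smoothness (Nesterov, 2005), and the two-gradient estimate in Theorem 5(iv) is known in convex optimisation (Teboulle and Vaisbourd, 2023). The accumulation-point argument in Corollary 7 follows Della Pietra et al. (1997). We prove each of these steps below. Our contribution is to show that together they replace the whole sensitivity analysis of the Bellman equation.

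### 1.1 Contributions

(i) **A short proof.** The three theorems follow from one identity and one inequality. The only results quoted are the Banach fixed-point theorem, the log-sum inequality and Pinsker's inequality.

(ii) **A better constant.** We obtain $L=K^2/(1-\kappa)$. For each $\kappa\in(0,1)$, no smaller multiple of $K^2$ is valid in general.

(iii) **Recovery without a stationary point.** The occupation measures of the iterates always converge to the optimal one.

(iv) **Linear rewards.** Smoothness of the log-partition dual and absence of a duality gap are the one-state case of the same results.

### 1.2 Organisation

Section 2 states the inverse problem. Section 3 proves the main result, and Section 4 deduces the linear case. Section 5 illustrates the new constant, and Section 6 concludes. Appendix A proves a routine lemma on occupation measures.

## 2. Preliminaries

### 2.1 Mean-Field Games

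Let $\mathcal X$ and $\mathcal A$ be finite state and action spaces, and let $\Pi$ be the compact set of stationary policies $\pi(a\mid x)$. A policy is *positive* if all its entries are positive. The expert plays a mean-field equilibrium $(\pi_E,\mu_E)$. This means that, with the mean-field term frozen at $\mu_E$, the policy $\pi_E$ maximises the average reward and leaves $\mu_E$ invariant.

The mean-field term stays frozen throughout, so we write $p(y\mid x,a)$ for the transition kernel $p(y\mid x,a,\mu_E)$.

**Assumption 1 (Minorisation).** There is a non-zero measure $\xi$ on $\mathcal X$ such that $p(y\mid x,a)\ge\xi(y)$ for all $x,a,y$.

Put $\kappa:=1-\xi(\mathcal X)\in[0,1)$ and $\tilde p(y\mid x,a):=p(y\mid x,a)-\xi(y)$. Each row of $\tilde p$ is non-negative and has mass $\kappa$. Alkır et al. assume this with $\kappa>0$ for every mean-field term, together with an ergodicity condition.

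### 2.2 Occupation Measures

The following standard facts are proved in Appendix A.

**Lemma 2 (Flow balance).** *Under any $\pi\in\Pi$, the law of the state converges from every initial distribution to the unique invariant distribution $\mu_\pi$. The occupation measure $\nu_\pi(x,a):=\mu_\pi(x)\pi(a\mid x)$ satisfies*

$$
\mu_\pi(y)=\xi(y)+\sum_{x,a}\nu_\pi(x,a)\,\tilde p(y\mid x,a). \tag{1}
$$

*If $\pi'$ is positive, then $\nu_\pi$ vanishes wherever $\nu_{\pi'}$ does.*

The long-run average of a function $g$ under $\pi$ is therefore $\langle g\rangle_\pi:=\sum_{x,a}\nu_\pi(x,a)g(x,a)$. Terms of zero weight are omitted from all sums, and logarithms are natural.

We write $\mathrm{KL}(u\|v):=\sum_i u_i\log(u_i/v_i)$. The log-sum inequality, for non-negative vectors, and Pinsker's inequality, for probability vectors, state respectively that

$$
\Big(\sum_i u_i\Big)\log\frac{\sum_i u_i}{\sum_i v_i}\le \mathrm{KL}(u\|v),
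\qquad\quad
\tfrac12\|u-v\|_1^2\le\mathrm{KL}(u\|v)
$$

(Cover and Thomas, 2006, Theorem 2.7.1 and Lemma 11.6.1).

### 2.3 Maximum Causal Entropy Principle

The causal entropy of a policy is $H(\pi):=-\langle\log\pi\rangle_\pi$. Given a Hilbert-space-valued feature map $\varphi$, the inverse problem maximises $H$ over the policies that leave $\mu_E$ invariant and match the expert's long-run average of $\varphi$.

By Lemma 2, the first constraint says that $\mu_\pi=\mu_E=\mu_{\pi_E}$. With $e_x$ the standard basis of $\mathbb R^{\mathcal X}$, set

$$
f(x,a):=\big(e_x,\varphi(x,a,\mu_E)\big),
\qquad
G(\pi):=\langle f\rangle_{\pi_E}-\langle f\rangle_\pi .
$$

The problem becomes

$$
\textbf{(OPT)}\qquad \underset{\pi\in\Pi}{\text{maximise}}\ \ H(\pi)\qquad\text{subject to}\quad G(\pi)=0 .
$$

If the expert's reward is a linear functional of $\varphi$, every feasible policy earns the expert's average reward. It therefore forms a mean-field equilibrium with $\mu_E$.

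## 3. Reproducing Kernel Hilbert Space Reward Model

In the RKHS model, $\varphi(z)=k(\cdot,z)$ and $f$ takes values in $\mathcal W=\mathbb R^{\mathcal X}\times\mathcal H_k$. We do not use this particular form. In this section, $p$ is any kernel satisfying Assumption 1, $\pi_E$ is any policy, and $f$ is any non-zero map from $\mathcal X\times\mathcal A$ to a real Hilbert space $\mathcal W$. Define

$$
K:=\max_{x,a}\|f(x,a)\|,\qquad L:=\frac{K^2}{1-\kappa}.
$$

### 3.1 Dual Relaxation and Soft Bellman Equations

For $\vartheta\in\mathcal W$, the Lagrangian and the dual function of (OPT) are

$$
\mathcal L(\pi,\vartheta):=H(\pi)-\langle\vartheta,G(\pi)\rangle,
\qquad
\mathcal D(\vartheta):=\sup_{\pi\in\Pi}\mathcal L(\pi,\vartheta).
$$

The soft Bellman equations of Alkır et al. are

$$
Q(x,a)=\langle\vartheta,f(x,a)\rangle+\sum_y\tilde p(y\mid x,a)V(y),
\qquad
V(x)=\log\sum_a e^{Q(x,a)}. \tag{2}
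$$

The map $Q\mapsto V$ is monotone and commutes with adding constants, so it is non-expansive in the sup-norm. Hence the right-hand side of the first equation is a $\kappa$-contraction in $Q$, and (2) has a unique solution $(Q_\vartheta,V_\vartheta)$. This solution defines a positive policy and its *score*,

$$
\pi_\vartheta(a\mid x):=e^{Q_\vartheta(x,a)-V_\vartheta(x)},
\qquad
\mathcal V(\vartheta):=\langle\log\pi_\vartheta\rangle_{\pi_E}.
$$

Since $\pi_\vartheta\le1$, we have $\mathcal V^\star:=\sup_\vartheta\mathcal V(\vartheta)\le0$.

### 3.2 Relative Entropy of Policies

For a policy $\pi$ and a positive policy $\pi'$, let

$$
\Delta(\pi,\pi'):=\Big\langle\log\frac{\pi}{\pi'}\Big\rangle_\pi .
$$

The first lemma relates this quantity to the score and the Lagrangian.

**Lemma 3 (Gap identity).** *For every $\pi\in\Pi$ and $\vartheta\in\mathcal W$,*

$$
\mathcal L(\pi,\vartheta)+\Delta(\pi,\pi_\vartheta)=-\mathcal V(\vartheta). \tag{3}
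$$

**Proof.** Average $\log\pi_\vartheta=Q_\vartheta-V_\vartheta$ against $\nu_\pi$. By (2) and (1),

$$
\langle\log\pi_\vartheta\rangle_\pi=\big\langle\vartheta,\langle f\rangle_\pi\big\rangle-\sum_y\xi(y)V_\vartheta(y). \tag{4}
$$

The last sum does not depend on $\pi$. Subtracting (4) from the same equation for $\pi_E$ gives

$$
\mathcal V(\vartheta)-\langle\log\pi_\vartheta\rangle_\pi=\langle\vartheta,G(\pi)\rangle.
$$

This is (3), because $-\langle\log\pi_\vartheta\rangle_\pi=H(\pi)+\Delta(\pi,\pi_\vartheta)$. ∎

The second lemma shows that $\Delta$ controls occupation measures.

**Lemma 4 (Gap inequality).** *For every $\pi\in\Pi$ and every positive $\pi'\in\Pi$,*

$$
\Delta(\pi,\pi')\ \ge\ \frac{1-\kappa}{2}\,\|\nu_\pi-\nu_{\pi'}\|_1^2\ \ge\ \frac1{2L}\,\|G(\pi)-G(\pi')\|^2. \tag{5}
$$

**Proof.** Write $\mu,\nu$ and $\mu',\nu'$ for the measures of $\pi$ and $\pi'$. The relative entropies below are finite by Lemma 2. Apply the log-sum inequality to the sums (1) for $\mu(y)$ and $\mu'(y)$. Their common term $\xi(y)$ contributes zero, so

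$$
\mu(y)\log\frac{\mu(y)}{\mu'(y)}\le\sum_{x,a}\tilde p(y\mid x,a)\,\nu(x,a)\log\frac{\nu(x,a)}{\nu'(x,a)} .
$$

Summing over $y$ gives $\mathrm{KL}(\mu\|\mu')\le\kappa\,\mathrm{KL}(\nu\|\nu')$. Since $\nu=\mu\pi$ and $\nu'=\mu'\pi'$,

$$
\Delta(\pi,\pi')=\mathrm{KL}(\nu\|\nu')-\mathrm{KL}(\mu\|\mu')\ge(1-\kappa)\,\mathrm{KL}(\nu\|\nu').
$$

Now use Pinsker's inequality and the bound $\|G(\pi)-G(\pi')\|\le K\|\nu-\nu'\|_1$. ∎

### 3.3 Smoothness, Primal Recovery and Gradient Ascent

We can now prove the main result.

**Theorem 5.** *Under Assumption 1, the following statements hold.*

*(i) The policy $\pi_\vartheta$ maximises $\mathcal L(\cdot,\vartheta)$, and $\mathcal V=-\mathcal D$.*

*(ii) The score is Fréchet differentiable, $\nabla\mathcal V(\vartheta)=\langle f\rangle_{\pi_E}-\langle f\rangle_{\pi_\vartheta}$, and $\nabla\mathcal V$ is $L$-Lipschitz.*

*(iii) If $\nabla\mathcal V(\vartheta^\star)=0$, then $\vartheta^\star$ minimises $\mathcal D$ and $\pi_{\vartheta^\star}$ solves (OPT).*

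*(iv) Let $\gamma\in(0,1/L]$, $\vartheta_0\in\mathcal W$ and $\vartheta_{n+1}=\vartheta_n+\gamma\nabla\mathcal V(\vartheta_n)$. Then $\mathcal V(\vartheta_n)$ is non-decreasing, $\|\nabla\mathcal V(\vartheta_n)\|\to0$, and for every $N\ge1$,*

$$
\min_{0\le n<N}\|\nabla\mathcal V(\vartheta_n)\|^2\le\frac{2\big(\mathcal V^\star-\mathcal V(\vartheta_0)\big)}{\gamma N}.
$$

**Proof.** (i) In (3), the term $\Delta(\pi,\pi_\vartheta)$ is non-negative by (5) and vanishes at $\pi=\pi_\vartheta$.

(ii) Write $G_\vartheta:=G(\pi_\vartheta)$. Subtracting (3) at $(\pi_\vartheta,\vartheta')$ from (3) at $(\pi_\vartheta,\vartheta)$ gives the exact expansion

$$
\mathcal V(\vartheta')=\mathcal V(\vartheta)+\langle G_\vartheta,\vartheta'-\vartheta\rangle-\Delta(\pi_\vartheta,\pi_{\vartheta'}). \tag{6}
$$

Add the same equation with $\vartheta$ and $\vartheta'$ exchanged, and apply (5):

$$
\frac1L\|G_\vartheta-G_{\vartheta'}\|^2\le\Delta(\pi_\vartheta,\pi_{\vartheta'})+\Delta(\pi_{\vartheta'},\pi_\vartheta)=\langle G_\vartheta-G_{\vartheta'},\vartheta'-\vartheta\rangle .
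$$

By Cauchy–Schwarz, $\|G_\vartheta-G_{\vartheta'}\|\le L\|\vartheta-\vartheta'\|$. The same display then gives $0\le\Delta(\pi_\vartheta,\pi_{\vartheta'})\le L\|\vartheta-\vartheta'\|^2$. Thus (6) shows that $G_\vartheta$ is the Fréchet gradient of $\mathcal V$ at $\vartheta$.

(iii) If $G_{\vartheta^\star}=0$, then $\vartheta^\star$ maximises $\mathcal V=-\mathcal D$ by (6). The policy $\pi_{\vartheta^\star}$ is feasible, and it maximises $\mathcal L(\cdot,\vartheta^\star)$, which equals $H$ on the feasible set.

(iv) Write $G_n:=G_{\vartheta_n}$. Take $(\vartheta,\vartheta')=(\vartheta_{n+1},\vartheta_n)$ in (6), and use (5) with $1/L\ge\gamma$:

$$
\mathcal V(\vartheta_{n+1})-\mathcal V(\vartheta_n)\ge\gamma\langle G_{n+1},G_n\rangle+\frac\gamma2\|G_{n+1}-G_n\|^2=\frac\gamma2\big(\|G_n\|^2+\|G_{n+1}\|^2\big).
$$

Summing gives $\sum_{n\ge0}\|G_n\|^2\le2(\mathcal V^\star-\mathcal V(\vartheta_0))/\gamma$, and the claims follow. ∎

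The constant of Alkır et al. is $L_0=|\mathcal A|K^2(1+\kappa)/(1-\kappa)^3\ge L$. Parts (ii)–(iv) therefore contain their three theorems, for every step size they allow.

**Remark 6 (Differentiability of the fixed point).** Their intermediate result that $\vartheta\mapsto Q_\vartheta$ is Fréchet differentiable now follows from the theorem. Fix $y\in\mathcal X$, keep $\tilde p$, and replace $\xi$ by $(1-\kappa)\delta_y$. The new kernel satisfies Assumption 1 and has the same equations (2). By (4), its score is a continuous linear function of $\vartheta$ minus $(1-\kappa)V_\vartheta(y)$. So $V_\vartheta(y)$ is Fréchet differentiable by Theorem 5(ii), and then so is $Q_\vartheta$ by (2).

### 3.4 Convergence of the Recovered Occupation Measure

A stationary point need not exist. If the vectors $f(x,a)$ are linearly independent, feasibility forces $\nu_\pi=\nu_{\pi_E}$. If also $\pi_E$ is deterministic and $|\mathcal A|\ge2$, no positive policy is feasible, so $\nabla\mathcal V$ never vanishes. This happens in the Gaussian-kernel example of Alkır et al. (2026, Section 5.2). The next result, which goes beyond their theorems, covers this case too.

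**Corollary 7.** *Let $(\vartheta_n)$ be as in Theorem 5(iv). Every accumulation point of $(\pi_{\vartheta_n})$ solves (OPT), and the optimal value is $-\mathcal V^\star$. For every solution $\pi^\star$,*

$$
\|\nu_{\pi_{\vartheta_n}}-\nu_{\pi^\star}\|_1^2\le\frac{2\big(\mathcal V^\star-\mathcal V(\vartheta_n)\big)}{1-\kappa}\longrightarrow0 .
$$

**Proof.** For feasible $\pi$, identity (3) reads

$$
H(\pi)+\Delta(\pi,\pi_\vartheta)=-\mathcal V(\vartheta), \tag{7}
$$

so $H(\pi)\le-\mathcal V^\star$. Let $\pi_{\vartheta_n}\to\bar\pi$ along a subsequence, which is possible because $\Pi$ is compact. Along it, $\Delta(\bar\pi,\pi_{\vartheta_n})\to0$, since this is a finite sum with fixed weights over pairs where $\bar\pi>0$. By (5) and Theorem 5(iv), $G(\bar\pi)=0$.

Now (7) gives $\mathcal V(\vartheta_n)\to-H(\bar\pi)\ge\mathcal V^\star$ along the subsequence. Hence $H(\bar\pi)=-\mathcal V^\star$ and $\bar\pi$ is optimal. By monotonicity, $\mathcal V(\vartheta_n)\to\mathcal V^\star$ along the whole sequence. Finally, (7) gives $\Delta(\pi^\star,\pi_{\vartheta_n})=\mathcal V^\star-\mathcal V(\vartheta_n)$, and (5) applies. ∎

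## 4. Finite-Dimensional Linear Reward Model

For $\varphi$ with values in $\mathbb R^k$, Alkır et al. (2026, Section 3) use a different dual and analyse it separately. It is a special case of Section 3. Here we do not impose Assumption 1 on $p$. We take $\mu_E>0$, as the term $\log\mu_E(x)$ in their dual presupposes.

Let $\mathrm{Ent}$ denote Shannon entropy, put $\nu_E(x,a):=\mu_E(x)\pi_E(a\mid x)$, and define

$$
F(x,a):=\big(\varphi(x,a,\mu_E),\ p(\cdot\mid x,a)-\mu_E,\ e_x\big),
\qquad
b:=\sum_{x,a}\nu_E(x,a)F(x,a).
$$

Under a feasible policy, the chain started from $\mu_E$ is stationary. The substitution $\nu=\mu_E\pi$ therefore turns the inverse problem into

$$
\underset{\nu\in\mathcal P(\mathcal X\times\mathcal A)}{\text{maximise}}\ \ \mathrm{Ent}(\nu)-\mathrm{Ent}(\mu_E)\qquad\text{subject to}\quad\sum_{x,a}\nu(x,a)F(x,a)=b. \tag{8}
$$

For $z\in\mathbb R^k\times\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}$, their dual objective and Boltzmann distribution are

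$$
h(z):=\log\sum_{x,a}\mu_E(x)e^{\langle z,F(x,a)\rangle}-\langle z,b\rangle,
\qquad
\nu_z(x,a)\propto\mu_E(x)e^{\langle z,F(x,a)\rangle}.
$$

**Corollary 8.** *The gradient of $h$ is Lipschitz with constant $L_F:=\max_{x,a}\|F(x,a)\|^2$, and $\inf h$ equals the value of (8). If $(z_n)$ is generated by gradient descent on $h$ with a constant step size in $(0,1/L_F]$, then $\nu_{z_n}$ converges to the solution of (8).*

**Proof.** Consider the model with one state, action set $\mathcal X\times\mathcal A$, $\kappa=0$, feature map $F$ and expert policy $\nu_E$. Its policies are the distributions $\nu$, its causal entropy is $\mathrm{Ent}$, and $Q_\vartheta=\langle\vartheta,F\rangle$. With $w:=(0,0,\log\mu_E)$, we have

$$
\pi_{z+w}=\nu_z,\qquad h(z)=-\mathcal V(z+w)-\mathrm{Ent}(\mu_E).
$$

Apply Theorem 5 and Corollary 7. ∎

If $M$ bounds the norms of the three blocks of $F$, then $L_F\le3M^2$. The constant of Alkır et al. is $6M^2\sqrt{|\mathcal X||\mathcal A|}$.

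**Remark 9 (Strong convexity).** For completeness we recall their covariance argument, which we do not simplify. The second derivative of $h$ at $z$ in direction $v$ is $\mathrm{Var}_{\nu_z}\langle v,F\rangle$. Since $\nu_z>0$, this is positive for every non-zero $v$ in the span $S$ of the differences $F(x,a)-F(x',a')$. By continuity, $h$ is strongly convex on each compact convex subset of $S$. Their spanning hypothesis says that $S$ is their gauge-fixed parameter space.

## 5. Illustrations

### 5.1 Consumer-Choice Model

The consumer-choice model of Alkır et al. has $|\mathcal A|=2$ and $\kappa=0.8$. Thus $L_0/L=|\mathcal A|(1+\kappa)/(1-\kappa)^2=90$, and Theorem 5 allows step sizes ninety times as large.

### 5.2 Sharpness of the Constant

Fix $\kappa\in(0,1)$ and $R>0$. Let $\mathcal X=\{-1,0,1\}$ and $\mathcal A=\{-1,1\}$. Put $s(0,a)=a$, and $s(x,a)=x$ for $x\ne0$. Take

$$
\xi=(1-\kappa)\delta_0,\qquad\tilde p(\cdot\mid x,a)=\kappa\,\delta_{s(x,a)},\qquad\varphi(x,a,\mu)=R\,s(x,a).
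$$

This is the feature map of a rank-one kernel, and $K^2=1+R^2$. For $\vartheta=(0,t)$, solving (2) gives

$$
V_\vartheta(\pm1)=\frac{\log2\pm tR}{1-\kappa},
\qquad
V_\vartheta(0)=\log\cosh\frac{tR}{1-\kappa}+\frac{\log 2}{1-\kappa}.
$$

By (4), for any expert policy, the second derivative of $t\mapsto\mathcal V(0,t)$ at $t=0$ is

$$
-\frac{R^2}{1-\kappa}=-\frac{R^2}{1+R^2}\,L .
$$

Letting $R\to\infty$ shows that Theorem 5(ii) fails if $L$ is replaced by $cL$ for any fixed $c<1$.

## 6. Conclusion

The first-order remainder of the score is the relative entropy between two softmax policies, and minorisation bounds it below by the squared distance between their feature averages. These two facts give differentiability, smoothness, primal recovery and the gradient-ascent bound. Corollary 7 uses compactness and so gives no rate in $n$. Obtaining an explicit rate when the score has no maximiser is a natural next question.

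## Appendix A. Auxiliary Results on Occupation Measures

**Proof of Lemma 2.** Under $\pi$, the law $m_t$ of the state satisfies

$$
m_{t+1}(y)=\sum_{x,a}m_t(x)\pi(a\mid x)p(y\mid x,a)=\xi(y)+\sum_{x,a}m_t(x)\pi(a\mid x)\tilde p(y\mid x,a).
$$

The second expression shows that $m_t\mapsto m_{t+1}$ is a $\kappa$-contraction of $\mathcal P(\mathcal X)$ in the $\ell_1$-norm. Hence $m_t$ converges to the unique fixed point $\mu_\pi$, and (1) is the fixed-point equation.

If $\pi'$ is positive, choose $C$ with $\pi\le C\pi'$ and start from $m_0=\mu_{\pi'}$. The first expression gives $m_t\le C^t\mu_{\pi'}$ by induction. So each $m_t$, and therefore the limit $\mu_\pi$, vanishes wherever $\mu_{\pi'}$ does. Since $\nu_{\pi'}(x,a)=0$ only when $\mu_{\pi'}(x)=0$, the last claim follows. ∎
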